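\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\meas}{\operatorname{meas}}
\newcommand{\Z}{\mathbb Z}
\newcommand{\PP}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cS}{\mathcal S}
\newcommand{\cL}{\mathcal L}
\newcommand{\ts}{\tau_{\rm strong}}
\newcommand{\tw}{\tau_{\rm weak}}
\newcommand{\tre}{\tau_{\rm real}}

\begin{document}

\begin{center}
{\large\bf Doubly exponential first recurrence times\\ in local models of quantum measurement}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

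\bigskip

{\bf Abstract}: We study the first time $t\ge1$ at which $e^{-itH}$ is again close to the identity, where $H$ is a two-body Hamiltonian coupling a fixed finite system to an apparatus of $n$ independent random $q$-level elements. The apparatus has $N=q^n$ levels but only $qn$ random parameters, which are bounded and have a bounded density. For an invertible measured observable we prove a dichotomy. If the observable is conserved, the first return in operator norm occurs before time $e^{O(n\ln n)}$. If not, it occurs at time $e^{\Theta(N)}$ with probability tending to one. For a spin in a transverse field we determine the constant in the exponent, up to an error that vanishes as $q\to\infty$. We also prove a doubly exponential lower bound for a nearest-neighbour XXZ chain with a strong random boundary field and an apparatus spin attached to each other site. In all these models the pointer variables of the apparatus are conserved.

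\section{Summary of the article and main results}

A finite quantum system is expected to return close to its initial state after a time which is exponential in the dimension of its Hilbert space, and so doubly exponential in the number $n$ of its constituents. An upper bound of this form follows from the pigeonhole principle. We prove lower bounds on the \emph{first} return time for two-body Hamiltonians with $O(n)$ random couplings.

Section \ref{S2} reviews earlier work and defines the models and the strong, real-part and weak return times. Throughout, the apparatus consists of $n$ independent $q$-level elements whose levels have a bounded density on $[-1,1]^q$, and $N=q^n$. All other parameters are fixed as $n\to\infty$, and ``with high probability'' means with probability tending to $1$. Section \ref{S3} contains the general estimate on which the article rests. Our main results are the following.
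\begin{itemize}
\item Theorem \ref{T1} concerns any finite system coupled to the apparatus through an invertible observable. If this observable commutes with the Hamiltonian of the system, the first strong return time is at most $e^{Cn\ln n}$. Otherwise it lies between $e^{cN}$ and $e^{CN}$ with high probability, as do the other two return times above an explicit threshold. The theorem also covers the usual central spin model with Ising couplings.
\item Theorem \ref{T2} gives the growth rate for a spin in a transverse field. Up to factors $e^{\pm\eta N}$, where $\eta\to0$ as $q\to\infty$, the first strong return time is $\epsilon^{-N}$ and the first return of the survival amplitude to the level $u$ occurs at time $e^{NI(u)}$. Here $I$ is the Legendre transform of the logarithm of the Bessel function $I_0$. For every $q\ge41$ we also find the exact power of the precision.
\item Theorem \ref{T3} treats a geometrically local model, an XXZ chain with a strong random field on its first site and an apparatus element attached to each other site. After an initial transient, neither the evolution operator nor a specific product state returns before time $e^{cN}$.
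\end{itemize}
Section \ref{S7} compares these results with earlier predictions and says what remains open. One-variable estimates and the verification of our hypotheses are in the appendices.

\section{Local measurement models and their return times}\label{S2}

\subsection{Recurrence time and local Hamiltonians}

In a dynamical model of measurement, the coherence lost by the tested system eventually comes back, because the apparatus is finite. Allahverdyan, Balian and Nieuwenhuizen \cite{ABN} estimated that a pointer with $N$ independent eigenvalues restores a fraction $u$ of the coherence after a time of order $e^{Nu^2}$. Since independent eigenvalues are not realistic, they suggested random matrices. Marchal \cite{Marchal} took up this suggestion for Haar unitary matrices. He defined three return times and conjectured that the first strong return time is exponentially distributed, with mean $\epsilon^{-N}$ up to a polynomial factor. Both models have as many random parameters as levels. An apparatus made of $n$ elements has $q^n$ levels and only $O(n)$ couplings, so its levels are far more dependent.

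For many-body systems the doubly exponential scale was predicted in \cite{Peres,CV}. Cao and Kurchan \cite{CK} recently predicted the constant in the exponent by a large deviation argument. Rigorous doubly exponential lower bounds are known for the \emph{average} spacing of recurrences over an infinite time. Riddell, Pagliaroli and Alhambra \cite{RPA} proved them under a non-resonance condition, which Lee, Pilatowsky-Cameo and Choi \cite{LPC} verified for generic local Hamiltonians. Such averages do not constrain the first recurrence, since a non-resonant spectrum can be arbitrarily close to an arithmetic progression.

For the first recurrence, general upper bounds are proved in \cite{KO,GS}. Lower bounds are known for random circuits \cite{OKHH}, which receive new randomness at each step, and for Hamiltonians with independent uniform eigenvalues. The latter result is due to Kotowski and Oszmaniec \cite{KO}, who ask for tight bounds for local non-commuting Hamiltonians. Theorems \ref{T1} and \ref{T2} give such bounds for the family below. We know of no earlier doubly exponential lower bound on the first recurrence for these models.

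\subsection{The apparatus and the tested system}

Fix $q\ge2$. Let $X_i=(X_{i,l})_{l\in\Z_q}$, $1\le i\le n$, be i.i.d.\ random vectors with a bounded density on $[-1,1]^q$. The coordinates of one vector may be correlated. The $i$-th element of the apparatus carries the operator $m_i=\operatorname{diag}(X_{i,l})_{l\in\Z_q}$, and the pointer is $m=m_1+\dots+m_n$, acting on $(\mathbb C^q)^{\otimes n}$. For $s\in\Z_q^n$ we write
\[
X_s=(X_{1,s_1},\dots,X_{n,s_n}),\qquad v_s=X_{1,s_1}+\dots+X_{n,s_n}.
\]
The $v_s$ are the $N$ eigenvalues of $m$.

The tested system has a Hamiltonian $H_S$ and a measured observable $B$. Both are fixed Hermitian $d\times d$ matrices, and $B$ is invertible. The total Hamiltonian, of dimension $D=dN$, is
\begin{equation}\label{model}
H=H_S\otimes1+B\otimes m .
\end{equation}
The measurement is called ideal when $[H_S,B]=0$. The basic non-ideal example is
\begin{equation}\label{spin}
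H=\Delta\,\sigma^x\otimes 1+\sigma^z\otimes m,\qquad\Delta\ne0 ,
\end{equation}
whose eigenvalues are $\pm\omega_s$ with $\omega_s=\sqrt{\Delta^2+v_s^2}$. In this case
\[
\frac1D\Tr e^{-itH}=\frac1N\sum_s\cos t\omega_s .
\]
This is also the survival amplitude of the product state in which the spin points along $y$ and each element is in the uniform superposition of its levels.

We call \emph{Ising bath} the variant with $q=2$ and $m_i=g_i\sigma_i^z$, where the $g_i$ are i.i.d.\ with a bounded, compactly supported density. With this bath, \eqref{spin} is the decoherence model of \cite{Zurek,CPZ}. It needs a separate argument because the vector $(g_i,-g_i)$ has no density.

\subsection{Time evolution and the three return times}

We use the definitions of \cite{Marchal}. Let $\epsilon,u\in(0,1)$. A time $t$ is
\begin{itemize}
\item a \textbf{strong return} if all eigenvalues of $e^{-itH}$ lie in the arc $\{e^{i\theta}:|\theta|\le\pi\epsilon\}$;
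\item a \textbf{real-part return} if $D^{-1}\operatorname{Re}\Tr e^{-itH}\ge u$;
\item a \textbf{weak return} if $D^{-1}|\Tr e^{-itH}|\ge u$.
\end{itemize}
As proposed there, we discard the initial decay by considering only $t\ge1$. The first such times are denoted $\ts(\epsilon)$, $\tre(u)$ and $\tw(u)$.

Dirichlet's theorem states that for any $J$ real numbers there is an integer $1\le t\le\lceil2/\epsilon\rceil^J$ whose products with these numbers are all within $\pi\epsilon$ of $2\pi\Z$. Hence, when $\cos\pi\epsilon\ge u$,
\begin{equation}\label{Dir}
\tw(u)\le\tre(u)\le\ts(\epsilon)\le\lceil2/\epsilon\rceil^{D}.
\end{equation}
For \eqref{spin} the spectrum is symmetric and $D$ can be replaced by $N$.

Below, $c$ and $C$ are positive constants that do not depend on $n$.

\section{Absence of returns: a general estimate}\label{S3}

To exclude returns by a union bound, we need the probability of a return at time $t$ to be much smaller than $1/t$. An oscillatory integral in one coupling does not decay that fast. We overcome this in two steps. First we consider only about $\ln t$ frequencies at a time, and remove their small divisors once for a whole range of times. Then we use several such groups of frequencies which are conditionally independent.

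This is a problem of Diophantine approximation on a manifold. The general estimates of \cite{KM} have constants that grow with the ambient dimension, which here is $N$, and are not suited to a fixed precision. The idea of removing a small set of parameters and using Fourier analysis on the rest is familiar in that subject, see \cite{BY,SST}.

\subsection{Statement of the estimate}

Let $\Lambda:[-1,1]^n\to\mathbb R$ be smooth. It may be random, provided it is independent of the $X_i$. We assume that for some deterministic $\Omega,R\ge1$,
\begin{equation}\label{A}
|\Lambda|\le\Omega,\qquad|\partial^\alpha\Lambda|\le R^{|\alpha|}\,|\alpha|!\quad\text{for all multi-indices }\alpha\ne0 .
\end{equation}
The frequencies are $\omega_s=\Lambda(X_s)$, $s\in\Z_q^n$.

\begin{definition}
A \emph{test function of order $K$}, for an integer $K\ge1$, is a strictly positive trigonometric polynomial $\psi$ of mean $1$ and degree at most $K^2$. We set
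\[
Q=16K^2,\qquad \cL_\psi(t)=\frac1N\sum_s\ln\psi(t\omega_s).
\]
\end{definition}

Test functions detect returns in the following two ways.
\begin{itemize}
\item[(T1)] If $0<\gamma<\ln(1/\epsilon)$, uniform approximation gives a test function with $\ln\psi\ge\gamma$ on $[-\pi\epsilon,\pi\epsilon]$. Then $\cL_\psi(t)\ge\gamma$ whenever all the $e^{-it\omega_s}$ lie in the arc.
\item[(T2)] If $|N^{-1}\sum_se^{it\omega_s}|\ge2v>0$, then $N^{-1}\sum_s\cos(t\omega_s-\alpha)\ge v$ for some $\alpha\in\{0,\frac\pi2,\pi,\frac{3\pi}2\}$. Since $\ln(1+x)\ge x-x^2$ for $|x|\le\frac12$, the test function $\psi(\theta)=1+\frac v2\cos(\theta-\alpha)$ satisfies $\cL_\psi(t)\ge v^2/4$.
\end{itemize}

\begin{definition}
A set $\cS\subset\Z_q^r$ is a \emph{star} if every $z\in\cS$ has a coordinate $j(z)$ at which it differs from all the other points of $\cS$. We write $L=|\cS|$.
\end{definition}

We use two stars: the unit vectors $e_1,\dots,e_r$, for which $L=r$, and the whole of $\Z_q$, for which $r=1$ and $L=q$. The non-linearity of $\Lambda$ is measured by
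\begin{equation}\label{beta}
\beta_k=\max_{s\in\Z_q^n,\ j\le r}\PP\Big(|\partial_j\partial_{r+1}\cdots\partial_{r+k}\Lambda(X_s)|<e^{-2^k}\Big),\qquad1\le k\le n-r .
\end{equation}

\begin{proposition}\label{P}
Assume \eqref{A}. Let $\psi$ be a test function of order $K$ and let $0<\gamma'<\gamma$. Suppose that $\Z_q^r$ contains a star of $L$ points with
\begin{equation}\label{overlap}
\gamma'L\ge40\ln Q .
\end{equation}
There are constants $C$ and $k_0$, depending only on $q,r,R,K,\psi,\gamma,\gamma'$ and the law of $X_1$, such that for $k_0\le k_1\le n-r$,
\[
\PP\Big(\exists\,t\in\big[Q^{20q^{k_1}},\,e^{\gamma'Lq^{n-r}}\big]:\ \cL_\psi(t)\ge\gamma\Big)\le C\sum_{k=k_1}^{n-r}\Big(q^k\beta_k+\Omega\,e^{-2^{k/2}}\Big).
\]
\end{proposition}

\subsection{Samples and small divisors}

A \emph{box} $\cB\subset\Z_q^k$ is a product of $k$ sets, each with at least two elements. Its size $M$ satisfies $2^k\le M\le q^k$. A \emph{sample} is a set $\cS\times\cB\times\{s'\}\subset\Z_q^n$, where $\cS$ is a star and $s'\in\Z_q^{n-r-k}$. Every translate of a sample is a sample. We write $\omega_{z,b}$ for the frequency indexed by $(z,b,s')$. In the rest of this section $M$ is larger than a constant with the same dependence as in Proposition \ref{P}.

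For $z\in\cS$ put $y_z=X_{j(z),z_{j(z)}}$. By the definition of a star these are $L$ distinct variables, and \textbf{$\omega_{z,b}$ does not depend on $y_{z'}$ when $z'\ne z$}. Define
\[
\cA=\Big\{a\in\Z^{\cB}:\sum_b|a_b|^{1/2}\le KM\Big\},\qquad G_{z,a}=\sum_{b\in\cB}a_b\,\omega_{z,b}.
\]
The set $\cA$ contains every $a$ with $\max|a_b|\le K^2$, and its elements satisfy $\sum|a_b|\le QM^2$.

For every $i\ge0$, the number of restrictions of elements of $\cA$ to a given set of at most $2^{-i}M$ points is at most
\begin{equation}\label{count}
Q^{(3/4)^iM}.
\end{equation}
Indeed, $\sum_{j\in\Z}e^{-\theta\sqrt{|j|}}\le5/\theta^2$ for $0<\theta\le1$. With $\theta=2^{-i}/K$, the number of restrictions is therefore at most $e^{\theta KM}(5/\theta^2)^{2^{-i}M}\le(4^iQ)^{2^{-i}M}$. Now use $4\le Q^{1/2}$ and $1+i/2\le(3/2)^i$. In particular $|\cA|\le Q^M$.

We call the sample \emph{regular} if
\begin{equation}\label{reg}
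\Big|\frac{\partial G_{z,a}}{\partial y_z}\Big|\ge Q^{-6M}\qquad\text{for all }z\in\cS,\ a\in\cA\setminus\{0\}.
\end{equation}
This event does not involve the time.

\begin{lemma}\label{Lreg}
A sample fails to be regular with probability at most $LM\beta_k+e^{-\sqrt M}$.
\end{lemma}

\begin{proof}
Given $z$ and $a\ne0$, choose $b$ with $a_b\ne0$ and put
\[
\Phi_0=\frac{\partial G_{z,a}}{\partial y_z},\qquad\Phi_{i+1}=\frac{\partial\Phi_i}{\partial X_{r+i+1,\,b_{i+1}}}\quad(0\le i<k).
\]
Each differentiation removes the frequencies that do not contain the corresponding variable. Thus
\[
\Phi_i=\sum_{b'\in\cB:\ b'_1=b_1,\dots,b'_i=b_i}a_{b'}\;\partial_{j(z)}\partial_{r+1}\cdots\partial_{r+i}\Lambda\big(X_{(z,b',s')}\big).
\]
This sum has at most $2^{-i}M$ terms. By \eqref{count}, as $z,a,b$ vary there are at most $LMQ^{(3/4)^iM}$ different pairs of functions $(\Phi_i,\Phi_{i+1})$. Define
\[
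\delta_k=Q^{-M},\qquad\delta_i=\delta_{i+1}\,Q^{-(3/4)^iM-M/k}.
\]
Then $\delta_k\le e^{-2^k}$, and summing the geometric series gives $\delta_0\ge Q^{-6M}$.

Consider $\Phi_i$ as a function of the single variable $X_{r+i+1,b_{i+1}}$. By \eqref{A}, its $j$-th derivative is at most $QM^2(2R)^kk!\,(2R)^jj!\le Q^M(2R)^jj!$ in modulus. Lemma \ref{Lone}(a), Fubini's theorem and the bound on the density of $X_{r+i+1}$ give
\[
\PP\big(|\Phi_i|\le\delta_i,\ |\Phi_{i+1}|\ge\delta_{i+1}\big)\le CM\,\delta_i/\delta_{i+1}.
\]
Summed over all $i$ and all pairs, these probabilities total at most $CkM^2Q^{-M/k}$. This is at most $e^{-\sqrt M}$ because $k\le\log_2M$.

The function $\Phi_k$ has a single term, with a non-zero integer coefficient. So, outside an event of probability at most $LM\beta_k$, we have $|\Phi_k|\ge\delta_k$ for all $z,a,b$. If none of the above events occurs, descending induction gives $|\Phi_i|\ge\delta_i$ for every $i$. The case $i=0$ is \eqref{reg}.
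\end{proof}

\subsection{Equidistribution on a regular sample}

Fix $\Lambda$ and all the variables except the $y_z$. Then $G_{z,a}$ is a function of $y_z$ alone. Cut $[-1,1]$ into $4Q^{7M}$ equal intervals. Let $Y_z$ be the union of those containing a point at which \eqref{reg} holds for this $z$ and all $a\ne0$. If the sample is regular, then $y_z\in Y_z$ for every $z$. Since $|G_{z,a}''|\le2R^2QM^2\le Q^M$, we have
\begin{equation}\label{onY}
|G_{z,a}'|\ge\tfrac12Q^{-6M}\quad\text{on }Y_z,\qquad a\in\cA\setminus\{0\}.
\end{equation}

\begin{lemma}\label{Losc}
Let $z\in\cS$ and $Q^{20M}\le t\le e^{M^2}$.
\begin{itemize}
\item[(a)] For $a\in\cA\setminus\{0\}$ we have $\big|\int_{Y_z}e^{itG_{z,a}}dy\big|\le Q^{-5M}$.
\item[(b)] For all $t'\in[0,e^{M^2}]$ outside a set of measure at most $8Q^{27M}$, and all $(a,a')\in\cA^2\setminus\{(0,0)\}$, we have $\big|\int_{Y_z}e^{i(tG_{z,a}+t'G_{z,a'})}dy\big|\le Q^{-5M}$.
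\end{itemize}
\end{lemma}

\begin{proof}
Let $\varphi$ be the phase. Lemma \ref{Lone}(b), with $\lambda=Q^{13M}$, $J=4Q^{7M}$ and $\ln W=O(M^2)$, bounds the integral by
\[
\meas\{y\in Y_z:|\varphi'(y)|\le Q^{13M}\}+CQ^{-6M}.
\]
In case (a) the set is empty by \eqref{onY}. This also covers (b) when $a'=0$.

Let $a'\ne0$. For each $y\in Y_z$, \eqref{onY} shows that the $t'$ with $|\varphi'(y)|\le Q^{13M}$ form a set of measure at most $4Q^{19M}$. By Fubini's theorem and Markov's inequality, the measure displayed above exceeds $Q^{-6M}$ only for a set of $t'$ of measure at most $8Q^{25M}$. There are at most $Q^{2M}$ pairs $(a,a')$.
\end{proof}

Part (b) will only be used in Section \ref{S5}.

\subsection{Proof of Proposition \ref{P}}

Fix a sample whose box has size $M$, and let $t$ belong to the window
\[
\mathcal W_M=[Q^{20M},e^{\gamma'LM}].
\]
Expand the Riesz-type product $\prod_b\psi(t\omega_{z,b})$. Its constant term is $1$. The other terms are multiples of $e^{itG_{z,a}}$, $a\in\cA\setminus\{0\}$, with coefficients of modulus at most $1$. By Lemma \ref{Losc}(a), its integral over $Y_z$ is at most $3$. Now bound the joint density of $X_1,\dots,X_r$ by a constant and integrate first in the variables $y_z$. The integral over $\prod_zY_z$ factorizes, so
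\[
\E\Big[\mathbf 1_{\rm regular}\prod_{z,b}\psi(t\omega_{z,b})\Big]\le C .
\]
Put $w=(\gamma-\gamma')/3$. Call a sample \emph{large} at time $t$ if the average of $\ln\psi(t\omega_s)$ over its $LM$ points is at least $\gamma'+w$. Markov's inequality gives
\begin{equation}\label{large}
\PP(\text{the sample is regular and large at time }t)\le Ce^{-(\gamma'+w)LM}.
\end{equation}

The function $\cL_\psi$ is $C\Omega$-Lipschitz. Hence $\mathcal W_M$ contains a deterministic grid of at most $C\Omega e^{\gamma'LM}$ points such that, if $\cL_\psi$ reaches $\gamma$ in $\mathcal W_M$, then $\cL_\psi\ge\gamma'+2w$ at a grid point. Since $\cL_\psi$ is the mean of the averages over the $N$ translates of the sample, a fraction at least $\kappa=w/\max\ln\psi$ of the translates is large at that point. (If $\psi\equiv1$ there is nothing to prove.)

So either a fraction $\kappa/2$ of the translates is not regular, or at some grid point a fraction $\kappa/2$ is both regular and large. By Markov's inequality, Lemma \ref{Lreg} and \eqref{large},
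\[
\PP\big(\exists\,t\in\mathcal W_M:\cL_\psi(t)\ge\gamma\big)\le C\big(M\beta_k+e^{-\sqrt M}+\Omega e^{-wLM}\big)\le C\big(q^k\beta_k+\Omega e^{-2^{k/2}}\big).
\]
Finally let $M$ run over the numbers $q'q^{k-1}$, with $2\le q'\le q$, that lie between $q^{k_1}$ and $q^{n-r}$. Each is the size of a box in $\Z_q^k$, and consecutive ones have ratio at most $2$. By \eqref{overlap} their windows cover the interval in the statement. Summing over $M$ completes the proof. \qed

\section{First return times for ideal and non-ideal measurements}\label{S4}

\subsection{The dichotomy}

Rellich's theorem \cite[Chapter II, \S6]{Kato} states that a real-analytic one-parameter family of Hermitian matrices has real-analytic eigenvalues and orthonormal eigenvectors. Let $f_1,\dots,f_d$ be the analytic eigenvalue branches of $v\mapsto H_S+vB$. The eigenvalues of \eqref{model} are the numbers $f_j(v_s)$. Let $d_0$ be the number of branches that are affine functions. For \eqref{spin} we have $d_0=0$.

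\begin{theorem}\label{T1}
Consider \eqref{model} with $B$ invertible, for the apparatus of Section \ref{S2} or for the Ising bath. Let $\epsilon\in(0,1)$.
\begin{itemize}
\item[(a)] If $[H_S,B]=0$, then $\ts(\epsilon)\le e^{Cn\ln n}$ for all $n\ge2$ and all values of the couplings.
\item[(b)] If $[H_S,B]\ne0$, then $d_0<d$. For every $u\in(d_0/d,1)$ there are $c,C>0$ such that, with high probability, each of $\ts(\epsilon)$, $\tre(u)$ and $\tw(u)$ lies in $[e^{cN},e^{CN}]$.
\end{itemize}
\end{theorem}

The following properties of the branches are proved in Appendix \ref{AB}.

\begin{lemma}\label{Lbranch}
If $d_0=d$, then $[H_S,B]=0$. Let $f$ be a non-affine branch and put $\Lambda(x)=f(h+x_1+\dots+x_n)$, where $|h|\le n$. With constants independent of $n$ and $h$:
\begin{itemize}
\item[(i)] condition \eqref{A} holds with $\Omega=Cn$ and $R=C$;
\item[(ii)] $\beta_k\le Cn^2e^{-2^{k/2}}$;
\item[(iii)] for every $p\in L^1[-1,1]$, $\sup_{x\in\mathbb R}\big|\int p(y)e^{itf(x+y)}dy\big|\to0$ as $|t|\to\infty$.
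\end{itemize}
\end{lemma}

\subsection{Long times}

\begin{lemma}\label{Llong}
Let $f$ be a non-affine branch and $\omega_s=f(h+v_s)$. Let $\psi,\gamma,\gamma',r,L$ be as in Proposition \ref{P}. There are $t_0,c>0$ such that, for large $n$ and all $|h|\le n$,
\[
\PP\Big(\exists\,t\in\big[t_0,e^{\gamma'Lq^{n-r}}\big]:\cL_\psi(t)\ge\gamma\Big)\le e^{-n^c}.
\]
\end{lemma}

\begin{proof}
Proposition \ref{P} with $k_1=\lfloor\frac12\log_qn\rfloor$, together with (i) and (ii), handles $t\ge Q^{20\sqrt n}$.

For smaller times, fix $s$ and condition on $X_s$. The variables $X_{j,s_j+1}$, $1\le j\le n$, remain independent and have densities. Moreover $\omega_{s+e_j}=f(x_j+X_{j,s_j+1})$, where $x_j$ is determined by $X_s$. Hence
\[
\E\prod_{j=1}^n\psi(t\omega_{s+e_j})\le\prod_{j=1}^n\E\Big[\sup_{x\in\mathbb R}\E\big(\psi(tf(x+X_{j,s_j+1}))\,\big|\,X_{j,s_j}\big)\Big].
\]
There are only $q$ different factors on the right. By (iii) and dominated convergence, each tends to $1$ as $t\to\infty$. Choose $t_0$ so that each is at most $e^{\gamma/4}$ for $t\ge t_0$.

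Now $n\cL_\psi(t)$ is the average over $s$ of $\sum_j\ln\psi(t\omega_{s+e_j})$. Jensen's inequality gives $\E e^{n\cL_\psi(t)}\le e^{\gamma n/4}$, and so $\PP(\cL_\psi(t)\ge\gamma/2)\le e^{-\gamma n/4}$. A union bound over a grid of $CnQ^{20\sqrt n}$ points in $[t_0,Q^{20\sqrt n}]$ concludes the proof.
\end{proof}

\subsection{Bounded times}

\begin{lemma}\label{Lshort}
Fix $t_0$, $\epsilon$ and $u$. For either apparatus, with high probability there is no return of any of the three kinds in $[1,t_0]$.
\end{lemma}

\begin{proof}
We claim that $D^{-1}\Tr e^{-itH}\to0$ in probability, uniformly on every compact subset of $[1,\infty)$. Rellich's theorem for $B+v^{-1}H_S$ shows that the eigenvalues of $H_S+vB$ are $b_jv+c_j+O(1/|v|)$ as $|v|\to\infty$, where the $b_j\ne0$ are the eigenvalues of $B$. For fixed $V$, the Berry--Esseen theorem shows that the expected fraction of indices $s$ with $|v_s|\le V$ tends to $0$. It therefore suffices to bound, for $b\ne0$,
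\[
\Big|\frac1N\sum_se^{-itbv_s}\Big|=\prod_{j=1}^n|\chi_j(t)|\le\Big(\frac1n\sum_{j=1}^n|\chi_j(t)|\Big)^n,\qquad\chi_j(t)=\frac1q\sum_{l}e^{-itbX_{j,l}}.
\]
The $\chi_j$ are i.i.d.\ and uniformly Lipschitz, so the last average converges to $\E|\chi_1(t)|$ uniformly on compact sets. This limit is continuous. It is less than $1$ for $t\ne0$ because $X_{1,1}-X_{1,0}$ has a density. The claim follows, and it excludes weak and real-part returns.

For $\psi$ as in (T1), the claim gives $D^{-1}\Tr\psi(tH)\to1$ uniformly on $[1,t_0]$. At a strong return this quantity would be at least $e^\gamma>1$.
\end{proof}

\subsection{Proof of Theorem \ref{T1}}

If $H_S$ and $B$ commute, the eigenvalues of $H$ are $c_j+\sum_ib_jX_{i,s_i}$. Each is a sum of $n+1$ terms taken from a list of $d(qn+1)$ numbers. Dirichlet's theorem with precision $\epsilon/(n+1)$ proves (a).

In case (b), Lemma \ref{Lbranch} gives $d_0<d$, and \eqref{Dir} gives the upper bounds. At a strong return, (T1) applies to any non-affine branch. At a weak return, some non-affine branch $f$ satisfies $|N^{-1}\sum_se^{itf(v_s)}|\ge u-d_0/d$, and (T2) applies. So there is a constant $\gamma>0$ such that every return forces $\cL_\psi(t)\ge\gamma$ for one of finitely many pairs $(f,\psi)$. Take $\gamma'=\gamma/2$ and the star of unit vectors, with $r=L$ large enough for \eqref{overlap}. Lemma \ref{Llong} with $h=0$ and Lemma \ref{Lshort} exclude all returns in $[1,e^{cN}]$, where $c=\gamma'rq^{-r}$.

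For the Ising bath, label the spins $0,\dots,n$ and rescale $B$ so that $|g_i|\le\frac12$. Introduce independent uniform variables $h_1,\dots,h_n$ on $[-\frac12,\frac12]$ and put $X_i=(h_i+g_i,h_i-g_i)$. These vectors are i.i.d.\ with a bounded density on $[-1,1]^2$. The eigenvalues of the pointer form two families $h^\pm+v_s$, where $h^\pm=\pm g_0-\sum_ih_i$. Given the $X_i$, each of $h^+$ and $h^-$ has a density bounded by a constant and supported in $[-n,n]$. We integrate the bound of Lemma \ref{Llong} over $h$. For each family, the event in that lemma then has probability at most $Cne^{-n^c}$. The rest of the argument is unchanged. \qed

\section{The growth rate for a spin in a transverse field}\label{S5}

Define
\[
I(u)=\sup_{\lambda\ge0}\big(\lambda u-\ln I_0(\lambda)\big),\qquad I_0(\lambda)=\frac1{2\pi}\int_{-\pi}^\pi e^{\lambda\cos\theta}d\theta .
\]
On $(0,1)$ the function $I$ is positive and continuous, and the supremum is attained. By Cram\'er's theorem, the average of the cosines of $M$ independent uniform angles is at least $u$ with probability $e^{-M(I(u)+o(1))}$.

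\begin{theorem}\label{T2}
Consider \eqref{spin} with the $q$-level apparatus of Section \ref{S2}.
\begin{itemize}
\item[(a)] For all $\epsilon,u\in(0,1)$ and $\eta>0$ there is $q_0=q_0(\epsilon,u,\eta)$ such that, for each fixed $q\ge q_0$, with high probability
\[
\Big|\frac{\ln\ts(\epsilon)}N-\ln\frac1\epsilon\Big|\le\eta,\quad\Big|\frac{\ln\tre(u)}N-I(u)\Big|\le\eta,\quad\Big|\frac{\ln\tw(u)}N-I(u)\Big|\le\eta .
\]
\item[(b)] There is an absolute constant $c>0$ such that, for each fixed $q\ge41$ and $\epsilon\in(0,1)$, with high probability
\[
(c/\epsilon)^N\le\tw(1-\epsilon^2)\le(7/\epsilon)^N .
\]
\end{itemize}
\end{theorem}

Throughout the proof we take $r=1$ and $\cS=\Z_q$, so that $Lq^{n-r}=N$. We may assume that $\eta$ is small.

\subsection{Lower bounds}

Suppose that every return forces $\cL_\psi(t)\ge\gamma$ for one of finitely many test functions of order $K$, and let $0<\gamma'<\gamma$. If $q\ge40\ln Q/\gamma'$, Lemmas \ref{Llong} and \ref{Lshort} show that with high probability the first return occurs after $e^{\gamma'N}$. It remains to choose $\psi$. For strong returns we use (T1) with $\gamma'=\ln(1/\epsilon)-\eta$.

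At a weak return, the average of $\cos t\omega_s$ is at least $u$ or at most $-u$. We treat the first case; for the second, replace $\psi(\theta)$ by $\psi(\theta+\pi)$. Let $\lambda$ attain the supremum defining $I(u)$. By uniform approximation there is a test function with
\[
\ln\psi(\theta)\ge\lambda\cos\theta-\ln I_0(\lambda)-\eta/2 .
\]
We can then take $\gamma=I(u)-\eta/2$ and $\gamma'=I(u)-\eta$. This proves the lower bounds in (a).

For (b), let $A=\lfloor1/\epsilon\rfloor$ and
\[
\psi(\theta)=\frac{\big|\sum_{j=0}^{A-1}e^{-j/A}e^{ij\theta}\big|^2}{\sum_{j=0}^{A-1}e^{-2j/A}}\ \ge\ \frac{(1-e^{-1})^2}{A\big(A^{-2}+2(1-\cos\theta)\big)} .
\]
Then $\ln\psi(\theta)\ge\ln(A/3)-2A^2(1-\cos\theta)$. For $u=1-\epsilon^2$ we can take $\gamma=\ln A-4$, $\gamma'=\ln A-5$ and $K=\lceil\sqrt A\rceil$, so that $Q\le64A$. If $q\ge41$, condition \eqref{overlap} holds as soon as $A$ is at least an absolute constant $A_0$. This gives the lower bound $(e^{-5}A)^N$. For $A<A_0$ the claim is trivial if $c\le1/A_0$. The upper bound in (b) follows from \eqref{Dir}, with exponent $N$, because $\cos(\pi\epsilon/3)\ge1-\epsilon^2$.

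\subsection{Existence of returns}

Dirichlet's theorem loses a factor $e^{CN}$, so the upper bounds in (a) need a second moment argument. We use the box $\cB=\Z_q^{n-1}$, so that $M=N/q$ and the sample contains all the frequencies.

\begin{lemma}\label{Lsecond}
Fix $K$. For each $n$, let $F:(\mathbb R/2\pi\Z)^{\cB}\to[0,1]$ be continuous with mean $p$, where $p\ge Q^{-M}$ and $p\to0$. Assume that $F$ differs everywhere by at most $p^3$ from its partial Fourier sum over $\cA$. Put $T=Q^{28M}p^{-q}$. Then with high probability there is $t\in[T,2T]$ such that
\[
F\big((t\omega_{z,b})_{b\in\cB}\big)>p^2\qquad\text{for all }z\in\Z_q .
\]
\end{lemma}

\begin{proof}
The sample is regular with high probability, by Lemmas \ref{Lreg} and \ref{Lbranch}(ii). Fix $X_2,\dots,X_n$. The $y_z$ are the coordinates of $X_1$, and all the sets $Y_z$ are equal to one set $Y$. Since $X_1$ has a bounded density, it is enough to show that the conclusion fails on a subset of $Y^q$ of Lebesgue measure $o(1)$, uniformly in $X_2,\dots,X_n$. We may assume that $\meas Y\ge1/n$.

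Write $F_t(y_z)=F((t\omega_{z,b})_b)$, and let $\langle\cdot\rangle$ denote the uniform average over $Y$ or $Y^q$. For large $n$ we have $Q^{20M}\le T$ and $2T\le e^{M^2}$. Replace $F$ by its partial Fourier sum and apply Lemma \ref{Losc}. For $t,t'\in[T,2T]$ we get
\[
|\langle F_t\rangle-p|\le p^3+nQ^{-4M}=o(p),\qquad|\langle F_tF_{t'}\rangle-p^2|\le3p^3+nQ^{-3M}=o(p^2).
\]
For each $t$, the second estimate holds outside a set of $t'$ of measure at most $8Q^{27M}$. On that set we use $\langle F_tF_{t'}\rangle\le\langle F_t\rangle$.

Let $Z=\int_T^{2T}\prod_zF_t(y_z)\,dt$. Since $Tp^q=Q^{28M}$,
\[
\langle Z\rangle=(1+o(1))Tp^q,\qquad\langle Z^2\rangle\le(1+o(1))\big(T^2p^{2q}+8Q^{27M}Tp^q\big)=(1+o(1))\langle Z\rangle^2 .
\]
Let $Z'$ be the part of $Z$ coming from times at which some factor is at most $p^2$. Then $\langle Z'\rangle\le(1+o(1))qTp^{q+1}=o(\langle Z\rangle)$. The inequalities of Chebyshev and Markov give $Z>Z'$ outside a set of measure $o(1)$, which proves the lemma.
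\end{proof}

The time produced by the lemma satisfies
\begin{equation}\label{rate}
\frac{\ln t}N\le\frac1M\ln\frac1p+\frac{28\ln Q}q+o(1).
\end{equation}

For \textbf{strong returns}, choose a function $\phi$ on the circle with values in $[0,1]$, supported in $[-\pi\epsilon,\pi\epsilon]$, with mean $p_0\ge\epsilon e^{-\eta/2}$ and with
\[
C_\phi=\sum_{j\in\Z}|\hat\phi(j)|e^{\sqrt{|j|}}<\infty .
\]
A cut-off function of Gevrey order $3/2$ has these properties. Put $F(\theta)=\prod_b\phi(\theta_b)$, so that $p=p_0^M$. The Fourier coefficients of $F$ outside $\cA$ have total modulus at most $(C_\phi e^{-K})^M$. The lemma therefore applies for large $K$, and the time it produces is a strong return.

For \textbf{real-part returns}, choose $u'\in(u,1)$ with $I(u')\le I(u)+\eta/2$. Let the $\xi_b\in[-\pi,\pi]$ be independent, with the Fej\'er kernel of degree $K^2$ as their density, and put
\[
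F(\theta)=\PP_\xi\Big(\frac1M\sum_b\cos(\theta_b+\xi_b)\ge u'\Big).
\]
This is a trigonometric polynomial with spectrum in $\cA$. Its mean is $p=e^{-M(I(u')+o(1))}$ by Cram\'er's theorem. If $M^{-1}\sum_b\cos\theta_b<u$, then for every $\lambda>0$
\[
F(\theta)\le\PP_\xi\Big(\sum_b|\xi_b|\ge(u'-u)M\Big)\le\Big(e^{-\lambda(u'-u)}\,\E e^{\lambda|\xi_b|}\Big)^M .
\]
Choose $\lambda$ with $\lambda(u'-u)=2I(u')+2$. Then choose $K$ so large that $\E e^{\lambda|\xi_b|}\le e$ and $\ln Q\ge I(u')+1$. For large $n$ we have $p\ge Q^{-M}$, and $F(\theta)\le p^2$ for all such $\theta$. At the time produced by the lemma, each of the $q$ groups of frequencies thus has average cosine at least $u$. This time is a real-part return, and hence a weak return.

In both cases $K$ does not depend on $q$. Taking $q\ge112\ln Q/\eta$ in \eqref{rate} completes the proof of Theorem \ref{T2}. \qed

\section{A chain with nearest-neighbour interactions}\label{S6}

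In \eqref{model} the tested system interacts with every element. We now consider a geometrically local model. Take spins $0,\dots,n$, let $\nu_i=\sigma_i^+\sigma_i^-$, and attach the $i$-th element of the apparatus to spin $i$:
\begin{equation}\label{chain}
H=\sum_{i=0}^{n-1}\big(\sigma_i^+\sigma_{i+1}^-+\sigma_i^-\sigma_{i+1}^++U\nu_i\nu_{i+1}\big)+\Delta\nu_0+\sum_{i=1}^n\nu_i\otimes m_i .
\end{equation}
Here $U$ is any real number. The field $\Delta$ is independent of the $X_i$ and has a bounded density on $[10,11]$. For $q=2$ this is an XXZ chain in random fields with Ising couplings to $n$ further spins. Couplings of this kind were used in \cite{PVC} to simulate disorder. Consider the product state
\[
\Psi=|{\uparrow\downarrow\cdots\downarrow}\rangle\otimes N^{-1/2}\sum_s|s\rangle .
\]

\begin{theorem}\label{T3}
For \eqref{chain}, let $\epsilon\in(0,1)$ and $u\in(\frac1{25},1)$. There is $c>0$ such that
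\[
\lim_{t_0\to\infty}\ \sup_n\ \PP\Big(\exists\,t\in[t_0,e^{cN}]:\ t\text{ is a strong return, or }|\langle\Psi,e^{-itH}\Psi\rangle|\ge u\Big)=0 .
\]
Conversely, for every $t_0>0$ there is always a time $t\in[t_0,t_0e^{CnN}]$ with $|\langle\Psi,e^{-itH}\Psi\rangle|\ge u$.
\end{theorem}

\begin{proof}
The subspace with one spin of the chain up and the apparatus in the state $|s\rangle$ is invariant. On it $H$ acts as $J(X_s)$, where $J(x)$ is the tridiagonal matrix with diagonal $(\Delta,x_1,\dots,x_n)$ and off-diagonal entries $1$. Thus
\[
\langle\Psi,e^{-itH}\Psi\rangle=\frac1N\sum_s\langle0|e^{-itJ(X_s)}|0\rangle .
\]
Only $(n+1)N$ eigenvalues appear. Dirichlet's theorem, applied to their products with $t_0$, gives the converse statement.

Let $\Lambda(x)\ge\Delta$ be the largest eigenvalue of $J(x)$, and let $J'$ be $J(x)$ with row and column $0$ removed. The corresponding eigenvector is $|0\rangle+(\Lambda-J')^{-1}|1\rangle$. Since $\|J'\|\le3$, the second term has norm at most $1/7$. So $|0\rangle$ has weight at least $49/50$ on this eigenvalue, and with $\omega_s=\Lambda(X_s)$,
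\[
\Big|\langle\Psi,e^{-itH}\Psi\rangle-\frac1N\sum_se^{-it\omega_s}\Big|\le\frac1{25}.
\]
By (T1) and (T2), either event in the theorem forces $\cL_\psi(t)\ge\gamma$ for a constant $\gamma>0$ and one of five test functions. Take $\gamma'=\gamma/2$ and the star of unit vectors, with $r=L$ satisfying \eqref{overlap}. Put $c=\gamma'rq^{-r}$.

Appendix \ref{AC} shows that \eqref{A} holds with $\Omega=16$ and $R=5$, and that $\beta_k\le Ce^{-2^{k/2}}$ uniformly in $n$. The bound of Proposition \ref{P} is then at most the tail of a convergent series that does not depend on $n$. Fix a large $k_1$. The proposition covers all $n\ge r+k_1$ once $t_0\ge Q^{20q^{k_1}}$. For the remaining $n$, the interval $[t_0,e^{cN}]$ is empty when $t_0$ is large. Letting $k_1\to\infty$ completes the proof.
\end{proof}

\section{Conclusion and outlook}\label{S7}

For a non-ideal measurement, $O(n)$ random couplings suffice to delay the first recurrence to the scale $e^{\Theta(N)}$ expected for $N$ independent levels. For a tested spin and large $q$, the exponents agree as well. The rate $\ln(1/\epsilon)$ is the one conjectured in \cite{Marchal} for Haar matrices. Since $I(u)=u^2+O(u^4)$, the estimate $e^{Nu^2}$ of \cite{ABN} is the small-$u$ form of our result. The function $I$ is the large deviation rate underlying the prediction of \cite{CK}.

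A pure state is within trace distance $\epsilon$ of its initial value when its survival amplitude has modulus at least $\sqrt{1-\epsilon^2}$. For $q\ge41$, Theorem \ref{T2}(b) therefore gives the first recurrence time after $t=1$, in the metric of \cite{KO}, as $(\Theta(1)/\epsilon)^{D/2}$. The exponent is $D/2$ because the spectrum is symmetric.

Three questions remain open. We have not determined the exact rate for a fixed $q$, in particular for $q=2$. We have not shown that the rescaled first return time has an exponential law. Finally, Lemma \ref{Lreg} relies on the conservation of the $m_i$, which makes each frequency depend on only some of the couplings. Local Hamiltonians without conserved quantities will require another argument.

\appendix

\section{Estimates in one variable}

\begin{lemma}\label{Lone}
Let $R\ge1$ and $W\ge2$. Let $\varphi:[-1,1]\to\mathbb R$ satisfy $|\varphi^{(j)}|\le WR^jj!$ for all $j\ge1$.
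\begin{itemize}
\item[(a)] For $0<\delta\le\delta'\le1$, $\ \meas\{|\varphi|\le\delta,\ |\varphi'|\ge\delta'\}\le C_R\ln(W/\delta)\,\delta/\delta'$.
\item[(b)] If $Y\subset[-1,1]$ is a union of at most $J$ intervals and $\lambda\ge2$, then
\[
\Big|\int_Ye^{i\varphi}\Big|\le\meas\{y\in Y:|\varphi'(y)|\le\lambda\}+C_R\,\frac{J+\ln(W\lambda)}\lambda .
\]
\end{itemize}
\end{lemma}

\begin{proof}
Cut $[-1,1]$ into $\lceil8R\rceil$ pieces of length at most $1/(4R)$. On each piece, the Taylor polynomial $P$ of degree $p\ge1$ satisfies $|\varphi-P|\le WR2^{-p}$ and $|\varphi'-P'|\le WR2^{-p}$. Both errors are at most $\delta/2$ for some $p\le C_R\ln(W/\delta)$.

The set in (a) lies in $\{|P|\le2\delta,\ |P'|\ge\delta'/2\}$. This meets each of the at most $p$ intervals of monotonicity of $P$ in a set of measure at most $8\delta/\delta'$.

For (b) take $\delta=1/\lambda$. Replacing $\varphi$ by $P$ costs at most $1/\lambda$. Where $|P'|\le\lambda/2$ we have $|\varphi'|\le\lambda$. The rest of $Y$ splits into at most $C_R(J+p)$ intervals on which $P'$ is monotone and $|P'|\ge\lambda/2$. By van der Corput's first derivative test, each contributes at most $8/\lambda$.
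\end{proof}

The next lemma is a standard estimate of Cartan type.

\begin{lemma}\label{LCartan}
Let $O\subset\mathbb C$ be an open disc or rectangle, $\mathcal I\subset O\cap\mathbb R$ a compact interval and $z_0\in O$. There is $C$ with the following property. Let $P\ge1$, and let $g$ be holomorphic on $O$ with $|g|\le e^P$. Suppose that some Taylor coefficient of $g$ at $z_0$, of order at most $P$, has modulus at least $e^{-P}$. Then for all $\lambda>0$,
\[
\meas\{x\in\mathcal I:|g(x)|\le e^{-\lambda}\}\le CPe^{-\lambda/(CP)} .
\]
\end{lemma}

\begin{proof}
By Cauchy's inequality, $|g(z_1)|\ge e^{-CP}$ at some point $z_1$ of a fixed small circle around $z_0$. Map $O$ conformally onto the unit disc. The images of $\mathcal I$ and of this circle lie in a disc $|z|\le\rho<1$. Fix $\rho'\in(\rho,1)$. By Jensen's formula, $g$ has at most $CP$ zeros in $|z|<\rho'$.

Divide $g$ by the Blaschke product of these zeros for the disc $|z|<\rho'$. The quotient has no zeros there, is bounded by $e^P$, and has modulus at least $e^{-CP}$ at $z_1$. By Harnack's inequality its modulus is at least $e^{-CP}$ on $|z|\le\rho$, with a larger $C$. Hence $|g(x)|\ge e^{-CP}\min(1,\varrho(x))^{CP}$ on $\mathcal I$, where $\varrho(x)$ is the distance from $x$ to these zeros. The estimate follows.
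\end{proof}

\section{Verifying the conditions for a tested system}\label{AB}

We prove Lemma \ref{Lbranch}. Its first assertion is due to Motzkin and Taussky \cite{MT}, and we recall a proof. Suppose that $f_j(v)=c_j+b_jv$ for all $j$. By first-order perturbation theory, the $b_j$ are the diagonal entries of $B$ in an orthonormal eigenbasis of $H_S$. Comparing the coefficients of $v^2$ in $\Tr(H_S+vB)^2$ gives $\sum b_j^2=\Tr B^2$. So $B$ is diagonal in that basis.

Now let $f$ be a non-affine branch. We can write $f(\tan\theta)=\lambda(\theta)/\cos\theta$, where $\lambda$ is an eigenvalue branch of $\cos\theta\,H_S+\sin\theta\,B$, analytic on $\mathbb R$. The functions $g_k(\theta)=f^{(k)}(\tan\theta)$ satisfy
\[
g_1=\lambda'\cos\theta+\lambda\sin\theta,\qquad g_{k+1}=\cos^2\theta\;g_k' .
\]
Thus $g_1$ is holomorphic and non-constant near $[-\frac\pi2,\frac\pi2]$. Cauchy's estimates on $k$ nested rectangles give $|g_k|\le(Ck)^k$ on a fixed open rectangle $O\supset[-\frac\pi2,\frac\pi2]$. This proves (i).

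Put $z=\theta-\frac\pi2$ and write $g_1=b+\kappa z^p+O(z^{p+1})$, with $\kappa\ne0$ and $p\ge1$. Since $\cos^2\theta=z^2+O(z^4)$, induction gives
\[
g_{k+1}=\kappa\,p(p+1)\cdots(p+k-1)\,z^{p+k}+O(z^{p+k+1}),\qquad k\ge1 .
\]
For large $k$, Lemma \ref{LCartan} applies to $g_{k+1}$ with $P=k^2$. So the set of $\theta\in[-\frac\pi2,\frac\pi2]$ with $|g_{k+1}(\theta)|\le e^{-2^k}$ has measure at most $Ce^{-2^{k/2}}$. The derivative in \eqref{beta} is $f^{(k+1)}(h+v_s)$. The variable $h+v_s$ lies in $[-2n,2n]$ and has a density bounded by a constant. Since $dv=(1+v^2)\,d\theta$, we obtain (ii).

The values $g_1(\pm\frac\pi2)$ are eigenvalues of $B$, so they are non-zero. Also $g_1$ and $g_2$ have finitely many zeros in $[-\frac\pi2,\frac\pi2]$. Hence $\meas\{v:|f'(v)|\le\delta\}\to0$ as $\delta\to0$, and $f'$ has finitely many intervals of monotonicity. By van der Corput's test, the integral of $e^{itf}$ over any bounded interval has modulus at most $\meas\{|f'|\le\delta\}+C/(\delta|t|)$. This proves (iii) for step functions, which are dense in $L^1$. \qed

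\section{Verifying the conditions for the chain}\label{AC}

Allow complex parameters with $|x_i|\le2$ and $|\Delta|\ge9$. Then $J(x)-\Delta|0\rangle\langle0|$ has norm at most $4$. On the circle of radius $\frac92$ around $\Delta$, the resolvent of $\Delta|0\rangle\langle0|$ has norm at most $\frac29$. So $J(x)$ has exactly one eigenvalue $\Lambda$ inside this circle. It is holomorphic in $(x,\Delta)$, and for the real parameters of Section \ref{S6} it is the largest eigenvalue. The difference $\mu=\Lambda-\Delta$ has modulus at most $\frac92$. Cauchy's estimates give $|\partial^\alpha\mu|\le5\,\alpha!$ for $x\in[-1,1]^n$, which proves \eqref{A} with $\Omega=16$ and $R=5$.

Being bounded, $\mu$ extends holomorphically in $w=1/\Delta$ to the disc $|w|<\frac19$. The Schur complement formula gives $\mu=\langle1|(\Lambda-J')^{-1}|1\rangle$. In terms of $\zeta=w\mu$ this reads
\[
\zeta=\sum_{p\ge0}c_pw^{p+2}(1+\zeta)^{-p-1},\qquad c_p=\langle1|(J')^p|1\rangle .
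\]
Iterating, the Taylor series of $\zeta$ in $w$ is $\sum_pc_pw^{p+2}$ plus a linear combination, with constant coefficients, of products of two or more such terms. The coefficient $c_p$ is a sum over walks of length $p$ from $1$ to $1$ on $\{1,\dots,n\}$. A step to a neighbour has weight $1$, and a pause at $i$ has weight $x_i$.

Let $j\le r$ and $\partial=\partial_j\partial_{r+1}\cdots\partial_{r+k}$. A product of walks survives $\partial$ only if it pauses at each of these $k+1$ sites. One of the walks must then reach $r+k$, so the total length is at least
\[
p_*=2(r+k-1)+k+1 .
\]
Products of two or more terms therefore contribute to $\partial\zeta$ only at order $w^{p_*+4}$ or higher. The coefficient of $w^{p_*+2}$ in $\partial\zeta$ is $\partial c_{p_*}$. It counts the walks that go straight to $r+k$ and back, pausing once at each of the $k+1$ sites and nowhere else. It is thus a positive integer.

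Consequently, for every $x\in[-1,1]^n$, the function $w\mapsto\partial\mu=\partial\Lambda$ is bounded by $5$ on $|w|<\frac19$, and its Taylor coefficient of order $p_*+1=3k+2r$ is at least $1$. Apply Lemma \ref{LCartan} with $\mathcal I=[\frac1{11},\frac1{10}]$, $z_0=0$, $P=3k+2r$ and $\lambda=2^k$. Since $1/\Delta$ has a bounded density and is independent of $X_s$, we obtain $\beta_k\le Ce^{-2^{k/2}}$, with $C$ independent of $n$. \qed

\end{document}
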